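# Computing Forever with Spatially Extended Liapunov Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that gradient systems extended over three-dimensional space can perform nonterminating analog computations exactly and in real time. More precisely, take any smooth flow on a closed manifold and any finite $k\ge2$. Then there are an $m$ and a $C^k$ potential $V:\mathbb R^m\to\mathbb R$ such that the homogeneous system $u_t=\Delta u-\nabla V(u)$ on $\mathbb R^3$ has a compact invariant family of solutions whose values at the origin trace the trajectories of the flow for all time. These solutions tend to zero at spatial infinity. Their total energy is infinite, and we do not claim that they are stable.

The construction also gives a $C^\infty$ potential with a bounded quasiperiodic solution whose $\omega$-limit set contains no equilibrium. By a theorem of Gallay and Slijepčević, this is impossible in one or two dimensions.

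In the neural network setting, we construct an infinite continuous-time symmetric Hopfield net in $\mathbb Z^3$, with bounded weights and finite range, in which every unit oscillates periodically. Three dimensions are again necessary. In neither model, and in no dimension, can a bounded nonstationary solution be periodic as a whole.

## 1. INTRODUCTION

Many models of analog computation decrease an energy, or *Liapunov function*, as they evolve. Šíma and Orponen [8] showed that this is a surprisingly mild restriction: continuous-time symmetric Hopfield nets simulate all convergent computations of threshold networks. Their simulation is driven by a binary counter, and it has two limitations that they emphasize. It must terminate, because the counter runs down. It also discretizes time, and they ask for notions of reduction and universality that are natural to continuous time.

A finite system with a bounded state space cannot avoid running down. For a spatially extended system the question is subtler. Energy is still dissipated everywhere and created nowhere, but it may flow in from far away. Transport is itself dissipative, so it is unclear whether enough can arrive to keep a fixed region working at a fixed speed.

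The basic extended Liapunov system is
$$u_t=\Delta u-\nabla V(u),\qquad x\in\mathbb R^d,\quad u(x,t)\in\mathbb R^m. \tag{1}$$
Gallay and Slijepčević [1, 2] proved that for $d\le2$ every bounded solution approaches the set of equilibria on average in time, uniformly on compact sets. In particular, its $\omega$-limit set contains an equilibrium. For $d\ge3$ they found time-periodic solutions of scalar equations with a *position-dependent* nonlinearity. To our knowledge, it was not known whether their convergence theorem can fail for the homogeneous system (1).

In this paper we show that for $d=3$ and large $m$ it fails very strongly. Every smooth flow on a closed manifold, multiplied by a fixed linear flow on the two-torus, occurs as a compact invariant subsystem of an equation (1). The potential may have any prescribed finite smoothness. The simulated state is read directly from the coordinates of $u(0,t)$, with no error, sampling or slowdown. Thus both limitations of [8] disappear in this class of Liapunov systems, at the price of specially prepared initial states of infinite energy.

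The main new ingredient is a clock that never runs down. It is a continuous analogue of a counter with infinitely many bits, in which slow distant stages drive fast near ones. A hyperbolic automorphism of the torus lets all stages share finitely many variables and one smooth potential. We also build a perpetual clock in the model of [8] itself, using an infinite net with position-dependent weights. For that model we prove only the existence of the clock.

The method of choosing a solution first, realizing a prescribed Gram tensor by Nash's theorem, and then recovering the potential is taken from Tao's work on wave systems and potential wells [9, 10]. Those systems conserve energy and need no power supply. Poláčik [7] realized arbitrary vector fields in parabolic equations that lack the gradient structure. The idea of a counter in a symmetric net comes from [3, 8]. On regular trees, which have exponential growth, Lammers and Toninelli [4] obtained nonreversible stationary states of Ising dynamics with nonuniform couplings.

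Section 2 fixes the models. Section 3 states the main theorem and describes the construction, which is verified in Section 4. Section 5 presents the Hopfield clock, and Section 6 proves the impossibility results. Section 7 lists open problems.

## 2. PRELIMINARIES

A *potential* is a nonnegative function $V\in C^2(\mathbb R^m)$ that equals $|u|^2$ plus a constant outside some ball. Along a solution of (1), the energy density $e=\frac12|\nabla u|^2+V(u)$ satisfies
$$e_t=\operatorname{div}(u_t\cdot\nabla u)-|u_t|^2 .$$
Hence $\int e\,dx$ is a Liapunov function on a bounded domain with no flux through the boundary. On $\mathbb R^d$ the local balance holds even when the total energy is infinite.

A *lattice Hopfield net* has units indexed by a subset of $\mathbb Z^d$ and obeys
$$v_i'=-v_i+\sum_j w_{ij}y_j+b_i,\qquad y_i=\operatorname{sat}(v_i), \tag{2}$$
where $\operatorname{sat}(v)=\max(-1,\min(1,v))$. The weights are symmetric, the weights and biases are uniformly bounded, and $w_{ij}=0$ when $|i-j|$ exceeds a fixed range.

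This is the model of [8], written for the excitations. Indeed, $(y_i+1)/2$ is the saturated-linear function of the excitation $(v_i+1)/2$. For a bounded solution defined at all times, the states in the sense of [8] are $\frac12\int_0^\infty e^{-s}(y_i(t-s)+1)\,ds$, with the same weights and adjusted biases.

We use one external theorem in the construction.

**Nash's theorem** [6]. *A compact manifold with a $C^j$ Riemannian metric, $3\le j\le\infty$, has a $C^j$ isometric embedding into some Euclidean space.*

A boundary is allowed, since the metric extends to a closed manifold. We may also require the image to lie in a sphere centered at $0$. To achieve this, apply $s\mapsto L(\cos(s/L),\sin(s/L))$ to each coordinate, with $L$ large.

Throughout, $r=|x|$. A one-form is *radial* if it equals $g(r)\,dr$, with $g$ depending on $r$ alone. Radial forms are exact.

## 3. THE SIMULATION

Let $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, and let $\Gamma=\begin{pmatrix}2&1\\1&1\end{pmatrix}$, with eigenvalues $e^{\pm\ell}$, $\ell>0$. Choose orthonormal linear coordinates on $\mathbb R^2$ in which $\Gamma(\xi,\eta)=(e^\ell\xi,e^{-\ell}\eta)$. The constant vector $\omega=\partial_\xi$ has irrational slope with respect to $\mathbb Z^2$.

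**Theorem 1.** *Let $X$ be a smooth vector field, with flow $\varphi_t$, on a smooth compact manifold $M\subset\mathbb R^n$ without boundary. Let $2\le k<\infty$. There are a $C^k$ potential $V$ on some $\mathbb R^m$ and a $C^k$ map $U:\mathbb R^3\times M\times\mathbb T^2\to\mathbb R^m$ with the following properties.*

1. *For each $(p,\theta)$, the function $u(x,t)=U(x,\varphi_t(p),\theta+t\omega)$ solves (1) on $\mathbb R^3\times\mathbb R$.*
2. *The map $U(0,\cdot,\cdot)$ is an embedding, and the first $n$ coordinates of $U(0,p,\theta)$ are $p$.*
3. *As $|x|\to\infty$, we have $U\to0$ uniformly, and $U(x,p,\theta)-U(x,p',\theta)\to0$ exponentially fast.*

*If $M$ is a point, $V$ and $U$ can be taken $C^\infty$.*

The states $U(\cdot,p,\theta)$ therefore form an invariant set that is compact in the uniform norm. On this set, (1) is conjugate to the product flow on $M\times\mathbb T^2$, which has no equilibrium.

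**Corollary.** *Let $d=3$ and $2\le k<\infty$.*

1. *For some $C^\infty$ potential, (1) has a quasiperiodic solution with two frequencies that tends to zero at spatial infinity and has no equilibrium in its $\omega$-limit set.*
2. *Given a smooth equation $p'=g(p)$ in $\mathbb R^n$ and a ball, one system (1) with a $C^k$ potential reproduces at $x=0$ all forward trajectories that stay in the ball. This covers asymmetric Hopfield nets with smooth bounded activation functions.*
3. *There are a single $C^k$ potential, an open set $O\subset\mathbb R^m$, and a bounded initial state for each input word, such that $u(0,t)$ enters $O$ exactly when a fixed universal Turing machine accepts the word.*

*Proof.* For part 1, take $M$ to be a point. For part 2, take a closed hypersurface in $\mathbb R^{n+1}$ containing a large disc of $\mathbb R^n\times\{0\}$, and cut off $g$ outside the ball. For part 3, use the smooth flow on a closed manifold from [10], based on [5], in which the orbit of the point encoding an input enters a fixed open set exactly when the machine accepts. $\square$

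We now describe the construction. Put $P=M\times\mathbb T^2$ and $Y=(X,\omega)$. Define the *force* of a vector-valued map $U$ on $\mathbb R^3\times P$ by
$$F[U]=\Delta U-YU,$$
where $\Delta$ acts on $x$. Property 1 says that $F[U]=\nabla V\circ U$. We choose $U=(S,Z,A,W)$ first, and find $V$ afterwards.

**The clock $Z$.** On $\mathbb R\times\mathbb T^2$, the metric
$$dz^2+e^{-2z}d\xi^2+e^{2z}d\eta^2$$
and the frame $D_1=\partial_z$, $D_2=e^z\partial_\xi$, $D_3=e^{-z}\partial_\eta$ are invariant under $(z,\theta)\mapsto(z+\ell,\Gamma\theta)$. The quotient $Q$ is a standard compact manifold with Sol geometry. Let $\Phi$ embed $Q$ isometrically in a sphere of radius $R$. We also regard $\Phi$ as a function of $(z,\theta)$.

Choose a smooth nondecreasing function $\tilde r(r)\ge r$ that is a positive constant near $0$ and equals $r$ for $r\ge1/2$. Define $z=z(r)>0$ and $Z$ by
$$ze^z=\tilde r^{5/4},\qquad Z(x,\theta)=\frac1z\,\Phi(z,\theta+r^2\omega). \tag{3}$$

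Intuitively, $z$ is the position of a bit in a counter. Whenever $z$ grows by $\ell$, the same torus in $Q$ is used again, but it is traversed more slowly. At a large radius $r$, the clock moves at speed $r^{-5/4}$ and has spatial slope $2r^{-1/4}$ in its direction of motion. Power $8\pi r^{1/2}$ therefore flows inward through the sphere of radius $r$. The forces required decay like a power of $r$, whereas $|Z|$ decays only like $1/\log r$. This is why a smooth potential, flat at the origin, can supply them.

**The signal $S$.** For $s>0$ and $p\in M$, put
$$E(s,p)=\int_0^\infty K(s,t)e^{-\mu t}\varphi_{-t}(p)\,dt,\qquad K(s,t)=\frac{s\,e^{-s^2/(4t)}}{\sqrt{4\pi}\,t^{3/2}}. \tag{4}$$
The constants $\mu>0$ and $s_0\in(0,1/4]$ will be fixed in Lemma 4. Let $\chi(r)$ be smooth, zero for $r\le1-2s_0/3$, and one for $r\ge r_1:=1-s_0/2$. For a small $\varepsilon>0$, set
$$S(x,p)=\varepsilon\left((1-\chi(r))\,p+\chi(r)\,\frac{E(r-1+s_0,p)}r\right). \tag{5}$$
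Near the origin, $S$ displays the simulated state. Farther out, it is the fading trace that past states leave in a passive medium.

**The address $A$.** This is the static field $A(x)=\nabla(e^{-\tilde r}/\tilde r)$. For $r>1/2$ it satisfies $\Delta A=A$ and is an injective immersion, since $e^{-r}/r$ has negative first and positive second derivative.

**The converter $W$.** This field lives in the unit ball. It turns the power delivered by the clock into the forces needed to move the signal along $X$. It is constructed in Lemma 5.

## 4. FORMAL VERIFICATION

Lemma 1 reduces the existence of a potential to exactness of the one-form $F[U]\cdot dU$. Lemma 2 shows that this form depends linearly on the metric induced by $U$. Lemmas 3–5 treat the clock, the signal and the converter. Here $d$ denotes the differential in all variables.

**Lemma 1.** *Let $N$ be a manifold, and let $U,F:N\to\mathbb R^m$ and $f:N\to\mathbb R$ be $C^1$ maps with $df=F\cdot dU$. Let $\varrho$ be a $C^1$ map from a neighborhood of $U(N)$ to $N$, with $\varrho\circ U=\mathrm{id}$. Then*
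$$\mathcal V(u)=f(\varrho u)+F(\varrho u)\cdot\bigl(u-U(\varrho u)\bigr) \tag{6}$$
*satisfies $\mathcal V\circ U=f$ and $\nabla\mathcal V\circ U=F$.*

*Proof.* At a point of $U(N)$ we have $d\mathcal V=\varrho^*(df-F\cdot dU)+F\cdot du=F\cdot du$. $\square$

For a symmetric two-tensor $G$ on $\mathbb R^3\times P$, define the one-form
$$\beta[G]=\sum_{i=1}^3\partial_i\bigl(G(\partial_i,\cdot)\bigr)-G(Y,\cdot),$$
where the outer $\partial_i=\partial/\partial x_i$ differentiates coefficients. In particular,
$$\beta[g(r)\,dr^2]=(g'+2g/r)\,dr \tag{7}$$
is radial.

**Lemma 2.** *Let $U$ be $C^2$, with induced tensor $G[U]=dU\cdot dU$. Then*
$$F[U]\cdot dU=\beta[G[U]]-\tfrac12\,d|\nabla_xU|^2 .$$

*Proof.* Sum the identities $\partial_i(\partial_iU\cdot dU)=\partial_i^2U\cdot dU+\frac12d|\partial_iU|^2$, and subtract $YU\cdot dU$. $\square$

**Lemma 3.**

1. *Up to a radial form, $F[Z]\cdot dZ=b_Z(r)\,d\xi$, where $b_Z=0$ for $r\ge1/2$ and $\int_{\mathbb R^3}b_Z\,dx>0$.*
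2. *There is a $C^\infty$ function $V_Z$ on the target space of $Z$ such that $\nabla V_Z\circ Z=F[Z]$ for $r\ge3/4$. Moreover, $V_Z\circ Z$ depends only on $r$ everywhere.*

*Proof.* 1. Put $\kappa=\tilde r^{-5/2}=z^{-2}e^{-2z}$. Since $\Phi\cdot d\Phi=0$,
$$G[Z]=R^2\bigl(d(1/z)\bigr)^2+z^{-2}dz^2+\kappa\,(d\xi+2r\,dr)^2+z^{-2}e^{2z}d\eta^2 .$$
The last term contributes nothing to $\beta$, because $d\eta$ vanishes on $Y$ and on each $\partial_i$. Also, $|\nabla_xZ|^2$ depends only on $r$. Lemma 2 and (7) give the stated form, with
$$b_Z=\operatorname{div}(2\kappa x)-\kappa=5\kappa+2r\kappa'.$$
This vanishes for $r\ge1/2$. By the divergence theorem,
$$\int b_Z\,dx=8\pi-\int_{r\le1}\kappa\,dx>8\pi-\int_{r\le1}r^{-5/2}\,dx=0 .$$

2. For $r>1/2$, use the coordinates $z$ and $\theta'=\theta+r^2\omega$, ranging over $N=(z(1/2),\infty)\times\mathbb T^2$. Then $Z=\Phi(z,\theta')/z$. On functions of these coordinates,
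$$Y=e^{-z}D_2,\qquad \partial_r=z'D_1+2re^{-z}D_2,\qquad \Delta=\partial_r^2+\frac2r\,\partial_r .$$

Call a function on $N$ *negligible* if it and all its iterated derivatives along $D_1,D_2,D_3$ are $O(z^{-j})$ for every $j$, uniformly as $z\to\infty$. The coefficients
$$e^{-z},\qquad \frac1r=(ze^z)^{-4/5},\qquad z'=\frac{5z}{4(1+z)r},\qquad re^{-z}=z^{4/5}e^{-z/5}$$
are negligible. Each iterated frame derivative of $Z$ is bounded, since $Q$ is compact. Hence $F[Z]$ is negligible.

By part 1, $F[Z]\cdot dZ=g(z)\,dz$ on $N$, where $g=F[Z]\cdot D_1Z$ is negligible. So is its primitive $f(z)=-\int_z^\infty g$.

We next define a retraction. For $u\ne0$, put $\nu(u)=R/|u|$. Suppose that $\nu(u)u$ lies in a fixed tubular neighborhood of $\Phi(Q)$. Its nearest point in $\Phi(Q)$ has at most one lift $(z,\theta')$ with $|z-\nu(u)|<\ell/2$. When this lift exists and belongs to $N$, call it $\varrho(u)$. The map $\varrho$ is smooth on an open set, and $\varrho\circ Z=\mathrm{id}$.

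Form the function (6) from $Z,F[Z],f,\varrho$, and multiply it by
$$\chi_1(\nu(u)u)\,\chi_2(z-\nu(u))\,\chi_3(z).$$
The three smooth cutoffs are chosen as follows:

- $\chi_1$ is one near $\Phi(Q)$ and has compact support in the tubular neighborhood.
- $\chi_2$ is one near $0$ and has compact support in $(-\ell/2,\ell/2)$.
- $\chi_3$ is zero below $z(0.6)$ and one above $z(0.7)$.

Extend the product by zero to obtain $V_Z$, which is smooth away from $0$. By Lemma 1 it has the required gradient, and $V_Z\circ Z=\chi_3(z)f(z)$.

It remains to check smoothness at $0$. Each derivative of $\nu(u)$ and of $\nu(u)u$ is bounded by a power of $1/|u|$. The $D_i$ form a global frame on the compact manifold $Q$. The chain rule therefore bounds each derivative of $V_Z$ by a power of $1/|u|$ times finitely many frame derivatives of $f$ and $F[Z]$. Since $z\ge R/|u|-\ell/2$, every derivative of $V_Z$ is $O(|u|^j)$ for every $j$. Thus $V_Z$ is $C^\infty$. $\square$

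**Lemma 4.** *The constants $\mu$ and $s_0$ can be chosen so that $S$ is $C^{k+4}$, decays exponentially in $r$, and satisfies $F[S]=\mu S$ for $r\ge r_1$. In addition, $S(x,\cdot)$ embeds $M$ whenever $1\le r\le1+s_0$.*

*Proof.* By compactness and Gronwall's inequality, the $C^{k+4}$ norm of $\varphi_{-t}:M\to\mathbb R^n$ is at most $Ce^{\Lambda t}$ for $t\ge0$, with some $\Lambda\ge0$. Take $\mu>\Lambda$. Differentiation under the integral shows that $E$ is $C^{k+4}$.

We have $X\varphi_{-t}=-\partial_t\varphi_{-t}$, $K_t=K_{ss}$, and $K(s,0+)=0$. Integration by parts gives
$$XE=E_{ss}-\mu E.$$
In three dimensions $\Delta(g(r)/r)=g''(r)/r$, so $F[S]=\mu S$ for $r\ge r_1$. Exponential decay follows from $\int_0^\infty Ke^{-\mu t}dt=e^{-s\sqrt\mu}$.

As $s\to0$, the probability density $K(s,\cdot)$ concentrates at $t=0$. The map $t\mapsto e^{-\mu t}\varphi_{-t}$ is bounded and continuous in $C^1$. Hence $E(s,\cdot)$ tends in $C^1$ to the inclusion of $M$. Embeddings form an open set, so we may choose $s_0\le1/4$ such that $E(s,\cdot)$ is an embedding for $0<s\le2s_0$. $\square$

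The next lemma says that a positive surplus of power suffices to correct a residual force.

**Lemma 5.** *Let $3\le j\le\infty$. Let $\alpha$ be a $C^j$ one-form on $\mathbb R^3\times P$ that is invariant under orthogonal transformations of $x$ and vanishes for $r\ge r_1$. Write $\alpha=b+c\,dr$, where $b=b(r)$ is a one-form on $P$. Assume that $B=\int_{\mathbb R^3}b\,dx$ satisfies $B(Y)>0$ everywhere on $P$.*

*Then there are a $C^j$ map $W$ and a $C^{j-1}$ function $f$, both zero for $r\ge1$, such that*
$$\alpha+F[W]\cdot dW=df .$$
*On $\{r<1\}\times P$, the map $W$ is a nowhere vanishing injective immersion.*

*Proof.* Let $a(r)=\exp(-1/(1-r^2))$ for $r<1$, and $a=0$ otherwise. Choose a $C^j$ Riemannian metric $h$ on $P$ with
$$h(Y,\cdot)=B\Big/\!\int_{\mathbb R^3} a\,dx. \tag{8}$$
This is possible because $B(Y)>0$. Declare $Y$ orthogonal to $\ker B$, give it the length prescribed by (8), and use any metric on $\ker B$.

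Define a one-form $\Theta(r)$ on $P$ and a function $\Pi(r)$ on $P$ by
$$\Theta=\frac1{r^3}\int_0^r s^2\bigl(a(s)\,h(Y,\cdot)-b(s)\bigr)\,ds,\qquad
\Pi=-\int_r^1\bigl(s\,\Theta(s)(Y)-c(s)\bigr)\,ds .$$
Both are $C^j$ on $\{r\le1\}\times P$, including at $x=0$. For $\Theta$, write the integral as $\int_0^1s^2(a\,h(Y,\cdot)-b)(sx)\,ds$. For $\Pi$, note that $\Pi(x)-\Pi(0)$ is the integral of the $C^j$ form $\Theta(Y)\,r\,dr-c\,dr$ along the segment from $0$ to $x$.

Let $L$ be a constant. Define a symmetric tensor $H$ by
$$H(v,v')=a\,h(v,v'),\qquad H(\partial_i,v)=x_i\,\Theta(v),\qquad H(\partial_i,\partial_l)=(\Pi+La)\,\delta_{il},$$
for $v,v'$ tangent to $P$. Direct calculation gives
$$\begin{aligned}\beta[H]&=3\Theta+r\,\partial_r\Theta-a\,h(Y,\cdot)+\bigl(\partial_r\Pi+La'-r\,\Theta(Y)\bigr)dr\\&=-\alpha+L\,da .\end{aligned} \tag{9}$$

We claim that $H/a$ is $C^j$ up to $r=1$. For $r\ge r_1$, we have $b=c=0$, and (8) gives
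$$\Theta=-r^{-3}\left(\int_r^1s^2a(s)\,ds\right)h(Y,\cdot).$$
If $g$ is smooth on $[r_1,1]$, then so is $a(r)^{-1}\int_r^1ag\,ds$. To see this, put $y=1-r^2$ and use, for smooth $\tilde g$, the identity
$$e^{1/y}\int_0^ye^{-1/s}\tilde g(s)\,ds=\int_0^\infty e^{-t}\,\tilde g\Bigl(\frac y{1+ty}\Bigr)\frac{y^2}{(1+ty)^2}\,dt .$$
Its right side is smooth for $y\ge0$. Applying this fact first to $\Theta$ and then to $\Pi$ proves the claim.

The restriction of $H/a$ to the tangent spaces of $P$ is $h$. By compactness, $H/a$ is therefore positive definite on $\{r\le1\}\times P$ when $L$ is large. Let $\Psi$ embed this Riemannian manifold isometrically in a sphere of radius $R'$. Put $W=\sqrt a\,\Psi$ for $r<1$, and $W=0$ elsewhere. This map is $C^j$, since $\sqrt a$ vanishes to infinite order at $r=1$. As $\Psi\cdot d\Psi=0$,
$$G[W]=H+R'^2\,(d\sqrt a)^2 .$$

By Lemma 2, (7) and (9), the form $\alpha+F[W]\cdot dW$ is the sum of $-\frac12d|\nabla_xW|^2$ and a radial form supported in $r\le1$. It thus has a primitive $f$ that vanishes for $r\ge1$.

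Finally, for $r<1$ the tensor $G[W]$ is positive definite. The norm $|W|$ determines $r$, after which $W$ determines $\Psi$ and hence the point. $\square$

*Proof of Theorem 1.* Put $U_0=(S,Z,A)$ and
$$V_0(S,Z,A)=\tfrac\mu2|S|^2+V_Z(Z)+\tfrac12|A|^2 .$$
By Lemmas 3 and 4, the residual $F[U_0]-\nabla V_0\circ U_0$ vanishes for $r\ge r_1$. The form
$$\alpha=(F[U_0]-\nabla V_0\circ U_0)\cdot dU_0$$
is $C^{k+2}$ and invariant under orthogonal transformations of $x$.

The address contributes a radial form to $\alpha$. By Lemma 3, the clock contributes $b_Z\,d\xi$ and a radial form. The signal contributes $\varepsilon^2$ times a fixed compactly supported form. Hence
$$B(Y)\ge\int b_Z\,dx-C\varepsilon^2>0$$
for small $\varepsilon$. Apply Lemma 5 with $j=k+2$, and put $U=(U_0,W)$. Regard $V_0$ as independent of the new coordinates. Then $\mathcal R=F[U]-\nabla V_0\circ U$ is $C^k$ and satisfies $\mathcal R\cdot dU=df$. Both $\mathcal R$ and $f$ vanish for $r\ge1$.

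The map $U$ embeds the compact manifold $\{r\le1+s_0\}\times P$. For $r<1$, it is an injective immersion because $W$ is. For $1\le r\le1+s_0$, the address embeds the variable $x$, and $(S,Z)$ embeds $P$ at each fixed $x$. The two regions are distinguished by whether $W$ vanishes.

Apply Lemma 1 to $U,\mathcal R,f$ on $N=\{r<1+s_0\}\times P$, using a tubular neighborhood retraction. Since $|Z|=R/z(r)$, the compact set $\mathcal K=U(\{r\le1\}\times P)$ is at positive distance from $U(\{r\ge1+s_0\}\times P)$. Multiply (6) by a smooth cutoff that is one near $\mathcal K$ and is supported in a sufficiently small neighborhood of it. Call the resulting $C^k$ function $V_1$.

We have $\nabla V_1\circ U=\mathcal R$ everywhere. For $r\le1$ this is Lemma 1. For $1<r<1+s_0$, both (6) and its gradient vanish at the image point. For larger $r$, the cutoff vanishes near that point. Thus $V=V_0+V_1$ satisfies $F[U]=\nabla V\circ U$.

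Now replace $U$ by $U/\varepsilon$ and $V(u)$ by $\varepsilon^{-2}V(\varepsilon u)$. Property 1 is preserved, and (5) gives property 2. Property 3 holds because each block tends to zero, and only $S$ depends on $p$ outside the unit ball. The range of $U$ is bounded, so we can modify $V$ outside a large ball and add a constant to make it a potential. If $M$ is a point, all the data are smooth and we take $j=\infty$. $\square$

## 5. A HOPFIELD NET EXAMPLE

A finite symmetric Hopfield net cannot keep even one bit alternating. We now show that an infinite one in three dimensions can.

**Theorem 2.** *There is an infinite lattice Hopfield net (2) in $\mathbb Z^3$, with zero biases and weights in $[0,13]$, that has a bounded solution in which every unit is periodic and alternates between the two saturated outputs. One unit has period $80$.*

*Proof.* As in [8], signals travel in the direction of decreasing weights. Their frequency is raised by the classical three-phase tripler of electrical engineering: three square waves, a third of a period apart, add up to a square wave of three times the frequency.

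*The net.* For $i\ge1$, put
$$\delta_i=3^{-\lfloor\log_2i\rfloor},\qquad \rho_i=2/\delta_i,\qquad T_i=20\rho_i,\qquad c_1=10,\qquad c_{i+1}=c_i+\delta_i .$$
Then $c_i<10+\sum_{l\ge0}(2/3)^l=13$. Take a tree whose root has depth $1$. A unit at depth $i$ has three children if $i+1$ is a power of two, and one child otherwise. The edges to its children have weight $c_{i+1}$. Every self-weight is $1$, except that the root has self-weight $1+c_1$.

The depths $2^l\le i<2^{l+1}$ consist of $3^l$ paths. Label the root path by $0\in\mathbb Z^2$. Label the children of a path $\lambda$ by $2\lambda$, $2\lambda+(1,0)$ and $2\lambda+(0,1)$. If $\lambda$ has parent $\lambda'$, place its unit of depth $i$ at
$$\bigl(\lfloor(1-s)\lambda'+s\lambda\rfloor,\ i\bigr),\qquad s=i/2^l-1,$$
and place the root at $(0,0,1)$.

Adjacent units are at bounded distance. For two paths with different parents, the interpolants differ by at least $1$ in some coordinate. So at most three units share a point, and a constant dilation lets us separate them.

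*The waves.* A *$T$-wave* is a continuous function with $y(t+T)=-y(t)$ that, on some interval of length $T$, first rises from $-1$ to $1$ and then stays at $1$.

Let $y_1$ be a $T_1$-wave whose rise obeys $y_1'=c_1(y_1+1)+\delta_1$. This rise takes less than $\rho_1$ time units. Put $y_0=y_1$. Inductively, $y_{i+1}$ will be a $T_{i+1}$-wave with a linear rise of duration $\rho_{i+1}$. This rise ends $\tau_i\in[0,4]$ time units before a rise of $y_i$ begins.

Set $I_i=y_{i+1}$ if there is one child at depth $i$. Otherwise set
$$I_i(t)=y_{i+1}(t)+y_{i+1}(t-2T_i)+y_{i+1}(t-4T_i).$$
In both cases, $I_i$ is a $T_i$-wave whose linear rise has slope $\delta_{i+1}$ and ends $\tau_i$ before that of $y_i$ begins. We shall choose $\tau_i$ so that
$$v_i'=-v_i+y_i+J_i,\qquad J_i=c_{i+1}I_i+c_iy_{i-1}, \tag{10}$$
has a solution with $\operatorname{sat}(v_i)=y_i$ and $v_i(t+T_i)=-v_i(t)$. Note that $J_i(t+T_i)=-J_i(t)$, since consecutive half-periods have ratio $1$ or $3$.

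*The delays.* Shift time so that $y_i$ rises on $[0,\rho]$. On this interval $I_i=1$, and $y_{i-1}=-1$ if $i\ge2$. Hence $v_i=y_i$ solves (10) there, also when $i=1$.

On $[\rho,T_i]$, write $v_i=1+g$, so that $g'=-g+J_i$ and $g(\rho)=0$. We need $g\ge0$ and $g(T_i)=0$.

The input $I_i$ falls during $[t_0,t_1]$, where $t_1=T_i-\tau_i$ and $t_0=t_1-\rho_{i+1}$. On $[\rho,t_0]$ we have $\delta_i\le J_i\le26$, so $0\le g(t_0)\le26$.

On $[t_0,T_i]$ we have $y_{i-1}=1$. This is clear for $i=1$. For $i\ge2$ it holds because the plateau of $y_{i-1}$ lasts at least $19\rho_{i-1}\ge\rho_i+\rho_{i+1}+8$. Thus $J_i$ decreases linearly to $-\delta_i$ on $[t_0,t_1]$ and then stays there. Consequently,
$$g(t_1)=g(t_0)e^{-\rho_{i+1}}+\int_0^{\rho_{i+1}}e^{-s}\,(c_{i+1}\delta_{i+1}s-\delta_i)\,ds .$$

We have $\delta_i/3\le\delta_{i+1}\le\delta_i$, $\int_0^2se^{-s}ds>1/2$, and $e^{-\rho_{i+1}}\le\delta_{i+1}/2$. These bounds give $0<g(t_1)\le26\delta_i$. Therefore
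$$g(T_i)=(g(t_1)+\delta_i)\,e^{-\tau_i}-\delta_i$$
is positive for $\tau_i=0$ and negative for $\tau_i=4$. It depends continuously on $\tau_i$, so some choice makes it zero.

On $[\rho,T_i]$, the derivative $(e^tg)'=e^tJ_i$ changes sign once, from positive to negative. Since $g$ vanishes at both ends, $g\ge0$ throughout. Finally $v_i(T_i)=1=-v_i(0)$, so the solution extends as required, with $|v_i|\le27$.

Give each unit of depth $i$ a time shift of $v_i$. An only child inherits its parent's shift, and three children add $0$, $2T_i$ and $4T_i$ to it. The parent's output has period $2T_i$, so (10) is exactly equation (2) at every unit. The root has period $2T_1=80$. $\square$

## 6. LIMITATIONS

Two features of the constructions are forced: the third dimension, and the absence of a common period. The proofs use localized energy estimates in the manner of [1, 2]. Part 2 below is the lattice form of their theorem.

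**Theorem 3.**

1. *In every dimension, a bounded time-periodic solution of (1) with a $C^2$ potential, or of a lattice Hopfield net (2), is an equilibrium.*
2. *For $d\le2$, every bounded solution of (2) satisfies $T^{-1}\int_0^T(y_i')^2dt\to0$ at every unit.*

*Proof.* Consider first a solution of (1) with period $T$. Interior parabolic estimates bound $\nabla u$, $u_t$ and $\nabla u_t$. Let $\bar u(x)$ be the time average of $u$, and put $\tilde u=u-\bar u$. Let $\|\cdot\|$ be the $L^2$ norm on $\mathbb R^d\times[0,T]$ with weight $\psi=e^{-\varepsilon|x|}$.

Multiply (1) by $\psi u_t$ and integrate. Total time derivatives drop out, and $u_t$ has mean zero in time. Hence
$$\|u_t\|^2=-\iint u_t\cdot(\nabla\psi\cdot\nabla)\tilde u\le\varepsilon\|u_t\|\,\|\nabla\tilde u\| .$$
Next multiply (1) by $\psi\tilde u$. Since $\tilde u$ has mean zero, we may subtract $\Delta\bar u-\nabla V(\bar u)$ from the right side. If $L$ is a Lipschitz constant of $\nabla V$, this gives
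$$\|\nabla\tilde u\|^2\le\varepsilon\|\tilde u\|\,\|\nabla\tilde u\|+L\|\tilde u\|^2 .$$
Also $\|\tilde u\|\le T\|u_t\|$ by Wirtinger's inequality. Together these estimates yield $\|u_t\|^2\le\varepsilon(\varepsilon+\sqrt L)\,T\|u_t\|^2$. Taking $\varepsilon$ small gives $u_t=0$.

For (2), almost everywhere $(y_i')^2=y_i'(-y_i+\sum_jw_{ij}y_j+b_i)$. For summable weights $\psi_i\ge0$, symmetry then gives
$$\sum_i\psi_i(y_i')^2=-\mathcal E_\psi'+\frac12\sum_{i,j}(\psi_i-\psi_j)\,w_{ij}\,y_i'y_j, \tag{11}$$
where $\mathcal E_\psi=\sum_i\psi_i\bigl(\frac12y_i^2-b_iy_i-\frac12\sum_jw_{ij}y_iy_j\bigr)$ is bounded in time.

In the periodic case, take $\psi_i=e^{-\varepsilon|i|}$ and integrate over a period. We may subtract from each $y_j$ its mean. By Wirtinger's inequality, the right side is at most $C\varepsilon T$ times the left side. So all outputs are constant, and then the periodic functions $v_i$ are constant too.

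For part 2, take $\psi_i=g_i^2$, with $g\ge0$ finitely supported and equal to $1$ at the unit considered. Let $\mathcal D(g)$ be the sum of $(g_i-g_j)^2$ over pairs within the range of interaction. We have
$$|\psi_i-\psi_j|\le2g_i|g_i-g_j|+(g_i-g_j)^2.$$
Since $y$ and $y'$ are bounded, the last term of (11) is at most $\frac12\sum_i\psi_i(y_i')^2+C\mathcal D(g)$. The upper limit of the time average is thus at most $2C\mathcal D(g)$. For $d\le2$, logarithmic cutoffs make $\mathcal D(g)$ arbitrarily small. $\square$

Thus the two frequencies in the Corollary cannot be reduced to one. The torus factor in Theorem 1 cannot be dropped when the simulated flow has a nonconstant periodic orbit.

## 7. CONCLUSIONS AND OPEN PROBLEMS

We have shown that a homogeneous gradient system in three dimensions can follow any prescribed smooth flow on a closed manifold, exactly and forever, at a fixed point of space. The Liapunov property excludes global periodicity in every dimension, but it forces approach to equilibrium only in dimensions one and two.

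Our systems have many components, and their potentials are not analytic. Can the $\omega$-limit set of a bounded solution avoid all equilibria when $m=1$, or when $V$ is a polynomial? Can Theorem 1 hold with a $C^\infty$ potential for every flow? The only loss of smoothness in our proof occurs in (4).

We have not studied perturbations of the initial state. It would be interesting to know whether perpetual computation can be made stable, and whether the clock of Theorem 2 can be built with translation-invariant weights.
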